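\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\AMSE}{\operatorname{AMSE}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oG}{\overline{G}}

\title{A short proof of the convergence rates of kernel estimators\\ with large bandwidth matrices in multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-index model, the kernel estimators of the regression function and of the conditional density converge at the rate of the effective dimension if the bandwidth matrix diverges in the irrelevant directions. We give a short proof of these rates, which are due to Moriyama (2026). It consists of one change of variables, one Taylor expansion and a triangle inequality. It covers the same bandwidth matrices, and the kernels may be signed and need not be products. The regularity conditions printed in the original statement are insufficient, as we show by examples, and we complete them. The original argument bounds the asymptotic mean squared error. Ours also bounds the exact mean squared error for nonnegative weights, under further conditions without which that error can be infinite.
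\end{abstract}

\section{Introduction}

Given a sample $(Y_1,Z_1),\dots,(Y_n,Z_n)$, the kernel regression estimator at a point $z$ averages the $Y_i$ with weights $k(\Omega^{-1}(z-Z_i))$, where $k$ is a kernel and $\Omega$ is a bandwidth matrix. The classical theory lets $\Omega$ tend to zero, and the resulting rate deteriorates with the dimension of $Z_i$.

\cite{jones} studied density estimation with a diverging bandwidth. \cite{hall04} and \cite{hall07} showed that cross-validation smooths out irrelevant variables by giving them such bandwidths. For multi-index regression with $d_2$ indices, \cite{conn} obtained the integrated risk $n^{-2/(d_2+2)}$, up to a logarithmic factor, for bounded data, a Lipschitz link and a cross-validated Gaussian kernel.

\cite{moriyama} considered pointwise errors, general kernels and non-symmetric bandwidth matrices. Let the response have dimension $d_1$, and let the bandwidth be of order $h\to0$ in $d_2$ directions and of order $L\to\infty$ in the other $d_3$ directions. The main result of that paper (its Theorems 3 and 4, carried over to multi-index models in its Section 4) bounds the mean squared error (MSE) by
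\begin{equation}\label{rate}
O(h^4+L^{-4}+n^{-1}h^{-p}),
\end{equation}
where $p=d_2$ for regression and $p=d_1+d_2$ for the conditional density. The proof inverts the bandwidth matrix blockwise, finds the Jacobian by Sylvester's determinant theorem, and expands the means and variances of the numerator and the denominator separately.

This note proves \eqref{rate} more directly. We integrate over the kernel's argument in the narrow directions and over the observation in the wide directions, so the block inverse is never computed. We centre the response first, so the regression denominator only has to converge. Variances are bounded without being expanded. A single lemma then serves every numerator and denominator.

The statement itself needs a correction, because it is false under the printed hypotheses (Section 5). First, the original proof integrates second-order Taylor remainders and uses second moments that are not assumed. We supply conditions that justify these steps. Second, that proof ends with the asymptotic MSE (AMSE), the mean square of the linearized error, whereas the exact MSE can be infinite for every $n\ge2$. We prove \eqref{rate} for the AMSE and for the truncated MSE with no restriction on the sign of the kernel or on the pattern of the off-diagonal blocks. We prove it for the exact MSE under an additional condition.

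The ingredients are not new. Expanding the kernel for a large bandwidth goes back to \cite{jones}, and centring the response is standard. Our treatment of the ratio is a conditional form of a device used by \cite{doukhan} and in importance sampling (see \citealt{agapiou}, Theorem 2.1). The linear transformation in Section 4 is that of \cite{moriyama}. No result of these papers is used in the proofs.

Section 2 contains two lemmas. Section 3 treats irrelevant coordinates and Section 4 treats the multi-index model. Section 5 gives the counterexamples, and Section 6 concludes.

\section{Kernel averages with a large bandwidth block}

Throughout, $h\to0$ and $L\to\infty$ as $n\to\infty$, while the distribution and the kernels are fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $a\wedge b=\min(a,b)$, and $C$ for constants.

\subsection{Mean and variance}

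Call a sequence of matrices $M$ \emph{$p$-admissible} if
\[
M=\begin{pmatrix}P&Q\\R&S\end{pmatrix},\qquad
P,Q=O(h),\quad P^{-1}=O(h^{-1}),\quad R=O(1),\quad S^{-1}=O(L^{-1}),
\]
where $P$ is $p\times p$. These are the orders used in the proof of Lemma 2 of \cite{moriyama}, except that $R=O(h)$ there. Since $P^{-1}QS^{-1}R\to0$,
\begin{equation}\label{jac}
J_M:=\frac{|\det M|}{|\det S|}=|\det(P-QS^{-1}R)|\sim|\det P|\asymp h^p .
\end{equation}
In particular $M$ is invertible for large $n$.

A \emph{kernel} is a bounded function $K(s,t)$, $s\in\R^p$, with $\int sK(s,0)\dd s=0$ and
\[
|K(s,t)|\le\bar K(s),\qquad |K(s,t)-K(s,0)|\le\bar K(s)|t|,\qquad \int(1+|s|^2)\bar K(s)\dd s<\infty
\]
for some $\bar K$. Its \emph{mass} is $\int K(s,0)\dd s$. It is \emph{flat} if also $|K(s,t)-K(s,0)|\le\bar K(s)|t|^2$, which is the dominated form of the condition $\nabla_tK(s,0)=0$. The Gaussian kernel and the product and spherical Epanechnikov kernels are flat.

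A function $\psi(u,v)$, $u\in\R^p$, is \emph{smooth} if there are a row vector $\dot\psi(v)$ and a function $\bar\psi(v)$ with $\int(1+|v|)\bar\psi(v)\dd v<\infty$ such that
\[
|\psi(u,v)|,\ |\dot\psi(v)|\le\bar\psi(v),\qquad
|\psi(u,v)-\psi(0,v)-\dot\psi(v)u|\le\bar\psi(v)\,(|u|^2\wedge|u|).
\]
By Taylor's theorem, it suffices that some such $\bar\psi$ dominates $\psi$ everywhere and its first two $u$-derivatives for $u$ in a fixed ball around $0$. Normal densities and compactly supported $C^2$ densities are smooth.

Let $(\xi_i,U_i,V_i)$ be independent copies of $(\xi,U,V)$, where $\xi\in\R$, $U\in\R^p$ and $(U,V)$ has density $g$. Put $g_j(u,v):=\E[\xi^j\mid U=u,V=v]\,g(u,v)$ for $j=1,2$, and
\[
\widehat\mu:=\frac1{nJ_M}\sum_{i=1}^n\xi_iK\bigl(M^{-1}(U_i,V_i)\bigr),\qquad
\mu:=\int K(s,0)\dd s\int g_1(0,v)\dd v .
\]

\begin{lemma}\label{mean}
Suppose {\rm(i)} $M$ is $p$-admissible, {\rm(ii)} $K$ is a kernel, {\rm(iii)} $g_1$ is smooth and {\rm(iv)} $g_2$ is bounded by an integrable function of $v$. Then $\Var[\widehat\mu]=O(n^{-1}h^{-p})$ and $\E[\widehat\mu]\to\mu$. Moreover,
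\[
\E[\widehat\mu]-\mu=O(h^2+L^{-2})
\]
if either {\rm(a)} $g_1(0,\cdot)=0$, or {\rm(b)} $K$ is flat and $\int|v|^2|g_1(0,v)|\dd v<\infty$.
\end{lemma}

\begin{proof}
Write $(u,v)=M(s,t)$ and take $(s,v)$ as the variables of integration. Then
\[
t=S^{-1}(v-Rs),\qquad u=Ps+Qt,\qquad {\rm d}u\dd v=J_M\dd s\dd v,
\]
so that $|t|\le C(|s|+|v|)/L$ and
\[
\E[\widehat\mu]=\iint K(s,t)g_1(u,v)\dd s\dd v,\qquad
\Var[\widehat\mu]\le\frac1{nJ_M}\iint K(s,t)^2g_2(u,v)\dd s\dd v .
\]
The variance bound follows from $K^2\le C\bar K(s)$, (iv) and \eqref{jac}.

Since $|u|\le2\max(|Ps|,|Qt|)$, we have $|u|^2\wedge|u|\le4|Ps|^2+2|Qt|$. Hence (iii) gives
\[
\bigl|g_1(u,v)-g_1(0,v)-\dot g_1(v)Ps\bigr|\le4\bar g_1(v)\bigl(|Ps|^2+|Qt|\bigr).
\]
Multiply by $K(s,t)$, and replace $K(s,t)$ by $K(s,0)$ in the linear term:
\[
\bigl|K(s,t)g_1(u,v)-K(s,t)g_1(0,v)-K(s,0)\dot g_1(v)Ps\bigr|
\le4\bar K(s)\bar g_1(v)\bigl(|Ps|^2+|Qt|+|t||Ps|\bigr).
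\]
The right side integrates to $O(h^2+h/L)$ and the linear term integrates to zero. Therefore
\[
\E[\widehat\mu]-\mu=\iint\{K(s,t)-K(s,0)\}g_1(0,v)\dd s\dd v+O(h^2+h/L).
\]
The last integral is always $O(L^{-1})$. It is zero under (a) and $O(L^{-2})$ under (b). Finally, $2h/L\le h^2+L^{-2}$.
\end{proof}

\subsection{Ratio of two averages}

Let $(G_i,Z_i)$, $1\le i\le n$, be i.i.d., let $W_i=W(Z_i)$, and let $G_i$ and $W_i$ be real and square integrable, with sample means $\oG$ and $\oW$. We estimate a number $\theta$ by $\widehat\theta:=\oG/\oW$. Here and below a ratio is set to $0$ when its denominator vanishes. Assume $w:=\E[\oW]\ne0$ and put
\[
N:=\oG-\theta\oW,\qquad \AMSE(\widehat\theta):=\E[N^2]/w^2 .
\]
Thus the error is $N/\oW$ when $\oW\neq0$, and the AMSE is the mean square of its linearization $N/w$.

\begin{lemma}\label{ratio}
Let $\Delta:=|\widehat\theta-\theta|$. Then
\[
|w|\,\|\Delta\wedge1\|_2\le\|N\|_2+\|\oW-w\|_2 .
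\]
If $W_i\ge0$ and $\E[G_i^2\mid Z_i]\le\sigma^2W_i^2$ for a number $\sigma\ge0$, then
\[
|w|\,\|\Delta\|_2\le\|N\|_2+(\sigma+|\theta|)\,\|\oW-w\|_2 .
\]
\end{lemma}

\begin{proof}
If $0\le e\le\Delta$, then $|\oW|e\le|N|$, and so
\[
|w|\,e\le|N|+e\,|\oW-w| .
\]
The choice $e=\Delta\wedge1$ gives the first claim. For the second, take $e=\Delta$ and condition on $Z_1,\dots,Z_n$, which fixes $\oW$. By Minkowski's inequality the conditional $L^2$ norm of $\oG$ is at most $\sigma\oW$, so that of $\Delta$ is at most $\sigma+|\theta|$. Hence $\|\Delta(\oW-w)\|_2\le(\sigma+|\theta|)\|\oW-w\|_2$.
\end{proof}

\section{Case of irrelevant coordinates}

Let $(Y_i,Z_i)$ be independent copies of $(Y,Z)\in\R^{d_1}\times\R^{d_2+d_3}$. Fix a point $(y,z)$ and split $z-Z=(U,V)\in\R^{d_2}\times\R^{d_3}$. Let $g$ be the density of $(U,V)$. We assume throughout that
\[
\gamma:=\int g(0,v)\dd v>0,
\]
so that conditioning on $U=0$ makes sense. The targets below are conditional on $U=0$. If $Y$ and $V$ are conditionally independent given $U$, they equal the targets conditional on $Z=z$, but the theorems do not require this.

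\subsection{Case of irrelevant coordinates in regression}

Let $m(u,v)$ and $m_2(u,v)$ be the conditional means of $Y$ and $|Y|^2$ given $(U,V)=(u,v)$. The estimator and its target are
\[
\widehat m(z):=\frac{\sum_iY_i\,k_{23}(\Omega^{-1}(z-Z_i))}{\sum_ik_{23}(\Omega^{-1}(z-Z_i))},\qquad
\theta:=\E[Y\mid U=0]=\frac1\gamma\int m(0,v)g(0,v)\dd v .
\]
For vectors, smoothness is meant coordinatewise and the AMSE is summed over the coordinates.

\begin{theorem}\label{reg}
Suppose {\rm(i)} $\Omega$ is $d_2$-admissible, {\rm(ii)} $k_{23}$ is a kernel of mass $c\ne0$, {\rm(iii)} $g$ and $mg$ are smooth and $m_2g$ is bounded by an integrable function of $v$, and {\rm(iv)} either $m(0,\cdot)$ is constant, or $k_{23}$ is flat and $\int|v|^2|m(0,v)-\theta|g(0,v)\dd v<\infty$. Then
\[
\AMSE(\widehat m(z))+\E\bigl[|\widehat m(z)-\theta|^2\wedge1\bigr]=O(h^4+L^{-4}+n^{-1}h^{-d_2}).
\]
If also {\rm(v)} $k_{23}\ge0$ and $m_2$ is bounded, then $\E[|\widehat m(z)-\theta|^2]$ obeys the same bound.
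\end{theorem}

\begin{proof}
Arguing coordinatewise, we may take $d_1=1$. Put $W_i:=J_\Omega^{-1}k_{23}(\Omega^{-1}(U_i,V_i))$ and $G_i:=Y_iW_i$, so that $\widehat m(z)=\oG/\oW$. Lemma \ref{mean} with $\xi=1$ gives $w\to c\gamma\ne0$ and $\Var[\oW]=O(n^{-1}h^{-d_2})$.

With $\xi=Y-\theta$ we have $\widehat\mu=N$, $g_1=(m-\theta)g$, $g_2\le2(m_2+\theta^2)g$ and $\mu=0$. Condition (iv) gives (a) or (b), so Lemma \ref{mean} yields $\E[N^2]=O(h^4+L^{-4}+n^{-1}h^{-d_2})$. Now apply Lemma \ref{ratio}, with $\sigma^2=\sup m_2$ under (v).
\end{proof}

\subsection{Case of irrelevant coordinates in conditional density estimation}

Let $H=(H_{jl})_{1\le j,l\le3}$ have blocks of size $d_j\times d_l$, and let $\Omega=(H_{jl})_{2\le j,l\le3}$. Let $f$ be the density of $(y-Y,U,V)$. The estimator and its target, the conditional density of $Y$ at $y$ given $U=0$, are
\[
\widehat f(y|z):=\frac{|\det H|^{-1}\sum_ik(H^{-1}(y-Y_i,z-Z_i))}{|\det\Omega|^{-1}\sum_ik_{23}(\Omega^{-1}(z-Z_i))},\qquad
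\theta:=\frac1\gamma\int f(0,0,v)\dd v .
\]
For $H$, $k$ and $f$, the definitions of Section 2 are used with $p=d_1+d_2$.

\begin{theorem}\label{den}
Suppose {\rm(i)} $H$ is $(d_1+d_2)$-admissible and $\Omega$ is $d_2$-admissible, {\rm(ii)} $k$ and $k_{23}$ are flat kernels of the same mass $c\ne0$, {\rm(iii)} $f$ and $g$ are smooth, and {\rm(iv)} $\int|v|^2\{f(0,0,v)+g(0,v)\}\dd v<\infty$. Then
\[
\AMSE(\widehat f(y|z))+\E\bigl[|\widehat f(y|z)-\theta|^2\wedge1\bigr]=O(h^4+L^{-4}+n^{-1}h^{-d_1-d_2}).
\]
If also {\rm(v)} $k_{23}\ge0$, $\int k(r,\omega)^2\dd r\le Ck_{23}(\omega)^2$ for all $\omega\in\R^{d_2+d_3}$, the blocks $H_{21}$ and $H_{31}$ vanish, and the conditional density of $Y$ given $Z$ is bounded, then $\E[|\widehat f(y|z)-\theta|^2]$ obeys the same bound.
\end{theorem}

\begin{proof}
Keep $W_i$ as before and put $G_i:=J_H^{-1}k(H^{-1}(y-Y_i,U_i,V_i))$. The matrices $H$ and $\Omega$ share the large block $H_{33}$, so $\widehat f(y|z)=\oG/\oW$. Lemma \ref{mean}(b) with $\xi=1$ applies to both averages. Their means are $c\gamma\theta$ and $c\gamma$ up to $O(h^2+L^{-2})$, and their variances are $O(n^{-1}h^{-d_1-d_2})$ and $O(n^{-1}h^{-d_2})$. Hence $N=(\oG-c\gamma\theta)-\theta(\oW-c\gamma)$ has a mean square of the stated order, and Lemma \ref{ratio} gives the first claim.

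Under (v), $H$ is block triangular. Thus $|\det H_{11}|=J_H/J_\Omega\asymp h^{d_1}$, and the argument of $k$ in $G_i$ is $(H_{11}^{-1}(y-Y_i-b_i),\omega_i)$, where $\omega_i:=\Omega^{-1}(U_i,V_i)$ and $b_i:=(H_{12},H_{13})\omega_i$ depend only on $Z_i$. Integrating over $Y_i$ gives
\[
\E[G_i^2\mid Z_i]\le CJ_H^{-2}|\det H_{11}|\int k(r,\omega_i)^2\dd r\le Ch^{-d_1}W_i^2 .
\]
Lemma \ref{ratio} with $\sigma^2=Ch^{-d_1}$ gives the second claim.
\end{proof}

The kernel inequality in (v) holds whenever $k(r,\omega)=k_1(r)k_{23}(\omega)$ with $k_1$ square integrable, and in particular for Gaussian kernels.

\begin{remark}
In the notation of \cite{moriyama}, $L$ is $h_{33}$, and $h$ is $h_{22}$ in regression and $h_{11}$ in conditional density estimation. By \eqref{jac}, the bounds above are those of Theorems 3 and 4 of that paper. The proofs allow $d_2=0$, with empty determinants equal to $1$ and with $h=1/L$ in regression. This gives the rates in its Theorems 1 and 2, so the case of independence needs no separate argument.
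\end{remark}

\section{Case of a multi-index model}

In the multi-index model, the conditional law of $Y$ given $Z$ depends only on $AZ$, where $A$ is a $d_2\times(d_2+d_3)$ matrix of rank $d_2$. Add rows to $A$ to form an invertible matrix $D$, and put $\widetilde D:=\operatorname{diag}(I_{d_1},D)$. In this section $(U,V):=D(z-Z)$, and $g,\gamma,m,m_2,f$ refer to this pair.

\begin{theorem}\label{main}
Compute the estimators from $(Y_i,Z_i)$ with the bandwidth matrices $D^{-1}\Omega$ and $\widetilde D^{-1}H$ in place of $\Omega$ and $H$. Then Theorems \ref{reg} and \ref{den} hold as stated. Their targets are the conditional mean and the conditional density of $Y$ given $AZ=Az$. Under the multi-index model these equal the corresponding quantities given $Z=z$, and condition {\rm(iv)} of Theorem \ref{reg} is automatic.
\end{theorem}

\begin{proof}
We have $(D^{-1}\Omega)^{-1}(z-Z_i)=\Omega^{-1}(U_i,V_i)$ and $(\widetilde D^{-1}H)^{-1}(y-Y_i,z-Z_i)=H^{-1}(y-Y_i,U_i,V_i)$. The factor $|\det\widetilde D|=|\det D|$ cancels in the ratio. The estimators are therefore those of Section 3 for the sample $(Y_i,DZ_i)$ at the point $(y,Dz)$. Finally, $U=0$ means $AZ=Az$, and under the model the conditional law of $Y$ given $(U,V)$ does not depend on $V$.
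\end{proof}

Balancing the three terms gives the rate of the effective dimension.

\begin{cor}\label{opt}
Let $p=d_2$ for regression and $p=d_1+d_2$ for the conditional density. If $h\asymp n^{-1/(p+4)}$ and $L^{-1}=O(h)$, then the bounds in Theorems \ref{reg}--\ref{main} are $O(n^{-4/(p+4)})$ for every $d_3$.
\end{cor}

This completes the proof of the main result. The following remark is a supplement that admits unbounded regression functions and conditional densities.

\begin{remark}
For the bandwidths of Corollary \ref{opt}, condition (v) of Theorem \ref{reg} may be replaced by $k_{23}\ge0$ and $\E[|Y|^2]<\infty$. Condition (v) of Theorem \ref{den} may be replaced by $H_{21}=O$, $H_{31}=O$ and $|k(r,\omega)|\le Ck_{23}(\omega)$.

Indeed, in both cases $W_i\ge0$ and $G_i=T_iW_i$, where $T_i$ depends only on the $i$th observation and $\E[T_i^2]$ grows at most polynomially in $n$. Outside the event $B:=\{\oW<w/2\}$ we have $\Delta\le2|N|/w$. On $B$ we use $\Delta^2\le2\theta^2+2\sum_iT_i^2$. Note that $B\subset B_i:=\{\sum_{j\ne i}W_j<nw/2\}$ and that $B_i$ is independent of $T_i$. For independent nonnegative $\eta_j$ with finite second moments and $\tau>0$, \cite{maurer} proves
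\[
\mathbb P\Bigl[\sum_j(\E[\eta_j]-\eta_j)\ge\tau\Bigr]\le\exp\Bigl(-\frac{\tau^2}{2\sum_j\E[\eta_j^2]}\Bigr).
\]
Since $\E[W_j^2]=O(h^{-d_2})$, the choice $\tau=(n/2-1)w$ gives $\mathbb P[B_i]\le\exp(-nh^{d_2}/C)$ for large $n$. Thus $\E[\Delta^21_B]\le2(\theta^2+n\E[T_1^2])\exp(-nh^{d_2}/C)=O(n^{-1})$.
\end{remark}

\section{Examples on the regularity conditions}

Theorems 3 and 4 of \cite{moriyama} ask for one continuous derivative of the joint density and at most one moment. They allow signed kernels and $H_{21}\ne O$. Each example below satisfies the hypotheses listed in one of those theorems and violates its conclusion. The examples explain why conditions have been added; we do not claim that ours are the weakest possible.

Let $d_1=d_2=d_3=1$, $(y,z)=0$ and $\Omega=\operatorname{diag}(h,L)$. Unless stated otherwise, the kernels are Gaussian and $U,V,\varepsilon$ are independent with the standard normal density $\phi$.

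In Examples 1--3, $Y=m(U,V)+\varepsilon$ and $h=1/L=n^{-1/5}$, so the asserted bound is $O(h^4)$. The variance bound in Lemma \ref{mean} does not use condition (iii). Hence $\oW\to c\gamma>0$ in probability and $N=\E[N]+O_P(h^2)$, where
\[
\E[N]=\iint k_{23}(s,v/L)\{m(hs,v)-\theta\}g(hs,v)\dd s\dd v .
\]
Both the AMSE and the MSE therefore violate the bound if $|\E[N]|/h^2\to\infty$.

\begin{example}[One derivative]
For $m=|u|^{3/2}$ the joint density is $C^1$, $\theta=0$ and $\E[N]\asymp h^{3/2}$.
\end{example}

\begin{example}[One moment of $V$]
Let $V$ have density $\frac34(1+|v|)^{-5/2}$ and let $m=1_{\{|v|>1\}}$, so that $0<\theta<1$. Then $|\E[N]|\asymp|\E[(m-\theta)(1-e^{-V^2/(2L^2)})]|$. The region $|V|\le1$ contributes $O(L^{-2})$. Its complement contributes at least $(1-\theta)(1-e^{-1/2})\mathbb P[|V|>L]\asymp L^{-3/2}$.
\end{example}

\begin{example}[A kernel that is not flat]
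For $k_{23}(s,t)=\phi(s)\phi(t-1)$ and $m=v$, we have $\theta=0$ and $\E[N]\asymp\E[V\phi(V/L-1)]\asymp L^{-1}$.
\end{example}

Examples 2 and 3 concern the second alternative in condition (iv) of Theorem \ref{reg}. Conditional independence holds in Example 1 and in the next three examples, where the exact MSE is infinite for every $n\ge2$.

\begin{example}[One moment of $Y$]
Let $Y$ be independent of $Z$, with a density, a finite mean and infinite variance. Given the $Z_i$, the estimator $\widehat m(z)$ is a combination of the $Y_i$ with positive coefficients, so it has infinite variance.
\end{example}

\begin{example}[A signed kernel]
Let $k_{23}(s,t)=(3-s^2)\phi(s)\phi(t)$ and $Y=\varepsilon$. The MSE is $\E[\sum_iW_i^2/(\sum_iW_i)^2]$. As $U_1$ varies, $W_1$ takes every value in an interval $[-\delta,0]$ with $\delta=\delta(V_1)>0$. With positive probability $0<\sum_{i\ge2}W_i<\delta$. On this event $\sum_iW_i$ is a nonconstant analytic function of $U_1$ with a zero, so its inverse square is not locally integrable. The numerator is at least $\sum_{i\ge2}W_i^2>0$.
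\end{example}

\begin{example}[$H_{21}\ne O$]
Let $Y'=y-Y$ and $U$ be standard logistic, with $Y',U,V$ independent, and let $H$ map $(r,s,t)$ to $(hr,hr+hs,Lt)$. Then $\widehat f(y|z)$ is a convex combination of the numbers
\[
G_i/W_i=(2\pi)^{-1/2}h^{-1}\exp\{Y_i'(U_i-Y_i')/h^2\}.
\]
For $a\ge1$, the event that $Y_i'\in[a,a+1]$ and $U_i\in[2a+1,2a+2]$ for all $i$ has probability at least $e^{-Cna}$. On this event the estimator is at least $(2\pi)^{-1/2}h^{-1}e^{a^2/h^2}$. Letting $a\to\infty$ with $n$ fixed shows that the MSE is infinite.
\end{example}

\section{Conclusion}

In the coordinates $(s,v)$, the Jacobian is of order $h^p$ however large the wide block is, which is why $d_3$ does not enter the variance rate. In the same coordinates, one expansion gives the bias $O(h^2+L^{-2})$, and the triangle inequality passes both bounds to the ratio. As in \cite{moriyama}, the bandwidth matrices are deterministic and aligned with the index space. Bandwidths selected from the data are not covered by these results.

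\end{document}
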